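# The Price of Nested Column Selection in Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting $n-k$ independent columns of the normalized vertex-edge matrix of a connected graph splits the graph into $k$ clusters, and the approximation error equals their NCut or RatioCut. Pivoting methods select columns one at a time, so a single ordering of the columns must serve every $k$. We determine how accurate such an ordering can be. Let $\alpha_2\le\alpha_3\le\cdots$ be positive. Every connected weighted graph has an ordering whose error is $O(\alpha_k)$ times the optimum for all $k$ if and only if $\sum_k 1/\alpha_k$ converges. Thus the factor $k\log^2 k$ is attainable and the factor $k\log k$ is not. This is an existence result. The best factor that does not depend on $k$ is $\Theta(n)$, and we attain it in deterministic polynomial time. A variant of the algorithm matches the truncated SVD within $O(\sqrt{n\log n})$ at every rank and in every unitarily invariant norm.

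## Introduction

### The Clustering and Column Selection Problems

Throughout, $G$ is a connected graph with $n\ge4$ nodes, edge weights $w_e>0$, and node weights $p_v>0$. For a nonempty node set $A$, let $C(A)$ be the weight of the edges leaving $A$, and set

$$V(A)=\sum_{v\in A}p_v,\qquad \phi(A)=\frac{C(A)}{V(A)}.$$

The cost of a partition $\mathcal A$ is $\mathsf{gCut}(\mathcal A)=\frac12\sum_{A\in\mathcal A}\phi(A)$. This is RatioCut if $p_v=1$, and NCut if $p_v$ is the degree of $v$. Loops count toward degrees and are otherwise ignored.

Let $P=\mathsf{diag}(p)$. The matrix $\tilde E$ has the column $\sqrt{w_e}\,P^{-1/2}(\mathbf 1_u-\mathbf 1_v)$ for each edge $e=uv$. Column subset selection (CSS) looks for a given number of columns $\tilde E_S$ that minimize

$$\text{ApproxErr}(\tilde E,\tilde E_S)=\tfrac12\min_X\|\tilde E-\tilde E_SX\|_F^2 .$$

A set $S$ of $n-k$ independent columns is a forest, whose components form a partition $\mathcal A$ into $k$ clusters. The vectors orthogonal to these columns are the vectors $P^{1/2}g$ with $g$ constant on each cluster. This yields the identity of Wan et al. (2024):

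$$\text{ApproxErr}(\tilde E,\tilde E_S)=\mathsf{gCut}(\mathcal A).\tag{1}$$

Let $\mathrm{css}_k$ be the smallest error of $n-k$ columns, and let $\mathrm{cut}_k$ be the smallest $\mathsf{gCut}$ of a partition into $k$ clusters. Forests produce only connected clusters, so $\mathrm{cut}_k\le \mathrm{css}_k$. We prove upper bounds against $\mathrm{cut}_k$ and lower bounds against $\mathrm{css}_k$. Each bound then holds for both benchmarks.

### The Column Ordering Problem

An *ordering* is a sequence of $n-1$ independent columns of $\tilde E$. (Selecting a dependent column never helps.) Its first $n-k$ columns define a partition $\mathcal A_k$, with error $\mathrm{err}_k=\mathsf{gCut}(\mathcal A_k)$. The resulting sequences of partitions are exactly the hierarchical clusterings whose clusters are all connected.

Pivoted QR (Businger and Golub 1965) and greedy forward selection produce orderings. So does every agglomerative method that merges only adjacent clusters. We ask for the limits of this whole class: *for which factors $\alpha_k$ does every graph have an ordering with $\mathrm{err}_k=O(\alpha_k)\,\mathrm{css}_k$ for all $k$?*

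Our main result answers this question for nondecreasing $\alpha_k$. With $\sigma=\sum_{k=2}^{n-1}1/\alpha_k$, the best constant in the $O(\alpha_k)$ lies between $\sigma/2$ and $512\sigma$. The upper bound comes from a greedy algorithm that deletes the edges of a spanning tree. The same algorithm has two polynomial-time applications: (1) an ordering within $32(n-1)$ of the optimum for all $k$, where no factor below $(n-2)/2$ is possible; (2) an ordering that reveals all singular values at all ranks.

The classical CSS guarantees choose a new subset for each number $r$ of columns. Volume sampling loses a factor $r+1$ in squared Frobenius error (Deshpande et al. 2006). Strong rank-revealing QR loses $O(rm)$ in each squared singular value, for a matrix with $m$ columns (Gu and Eisenstat 1996). Hierarchies that approximate every level are known for metric objectives such as $k$-center and $k$-median, where the loss is constant (Dasgupta and Long 2005; Lin et al. 2010; Arutyunova and Röglin 2022). For NCut there are hierarchical heuristics (Tabatabaei, Coates, and Rabbat 2012; Hanauer et al. 2024) and methods derived from CSS (Mao, Wan, and Schweitzer 2024). We know of no earlier work that determines the accuracy attainable by orderings of $\tilde E$.

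## Attainable Factors for Column Orderings

**Theorem 1.** Let $\alpha_2,\ldots,\alpha_{n-1}$ be positive, and set $\sigma=\sum_{k=2}^{n-1}1/\alpha_k$. Then:

(a). If $\alpha_k$ is nondecreasing, every $G$ has an ordering with $\mathrm{err}_k\le512\,\sigma\alpha_k\,\mathrm{cut}_k$ for all $2\le k\le n-1$.

(b). For every $\epsilon>0$ there is a graph on $n$ nodes in which every ordering has $\mathrm{err}_k\ge(\frac12-\epsilon)\,\sigma\alpha_k\,\mathrm{css}_k$ for some $2\le k\le n-1$. If loops are allowed, the criterion can be taken to be NCut.

**Corollary 1.** Fix either NCut or RatioCut, and let $\alpha_2\le\alpha_3\le\cdots$ be positive. The following are equivalent:

(i). There is a constant $c$ such that every connected weighted graph has an ordering with $\mathrm{err}_k\le c\,\alpha_k\,\mathrm{css}_k$ for all $2\le k\le n-1$.

(ii). $\sum_k1/\alpha_k<\infty$.

We prove part (b) and the corollary here. Part (a) occupies the next two sections.

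**Proof of Theorem 1(b):** Take nodes $y,z,x_2,\ldots,x_{n-1}$. Join each $x_k$ to both $y$ and $z$ by edges of weight $1/\alpha_k$. Set

$$p_y=1,\qquad p_z=M^{-2n},\qquad p_{x_k}=M^{-k}/\alpha_k,$$

and let $M\to\infty$. Note that $\phi(\{x_k\})=2M^k$.

For $k<n-1$, take the singletons $x_2,\ldots,x_k$ and one cluster containing all other nodes. For $k=n-1$, take $\{z,x_2\}$ and singletons. All these clusters are connected, so

$$\mathrm{css}_k\le(1+o(1))M^k .$$

Now fix an ordering. If its first edge avoids $z$, then $\mathcal A_{n-1}$ contains $\{z\}$, and $\phi(\{z\})=\sigma M^{2n}$. In this case $\mathrm{err}_{n-1}/\mathrm{css}_{n-1}\to\infty$.

Otherwise the first edge is $zx_k$ for some $k$, and we examine $\mathcal A_k$ for this $k$. Exactly $k-1$ of its clusters avoid $y$.

Suppose one of them contains none of $x_2,\ldots,x_k$. Then it does not contain $z$, so it is a singleton $\{x_j\}$ with $j>k$. Hence $\mathrm{err}_k/\mathrm{css}_k\to\infty$.

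In the remaining case, each of these $k-1$ clusters contains exactly one of $x_2,\ldots,x_k$. The cluster $A$ of $x_k$ contains $z$ but not $y$. It therefore cuts every path $z\,x_j\,y$, and $C(A)\ge\sigma$. It contains no $x_j$ with $j<k$, so $V(A)\le(1+o(1))M^{-k}/\alpha_k$. This gives

$$\mathrm{err}_k\ge\tfrac12\phi(A)\ge(\tfrac12-o(1))\,\sigma\alpha_kM^k .$$

For NCut, scale down all edge weights by a common factor, and add loops so that each degree equals $p_v$. The ratios $\mathrm{err}_k/\mathrm{css}_k$ do not change. □

**Proof of Corollary 1:** Part (a) shows that (ii) implies (i). If (ii) fails, then $\sigma\to\infty$ with $n$, and part (b) refutes (i) for NCut.

For RatioCut, perturb the node weights of the example to rationals and scale them to integers. Replace each node $v$ by a path of $p_v$ unit-weight nodes joined by very heavy edges. Attach the original edges at $v$ to one end of the path. Keep $n$ for the original number of nodes. For $k\le n-1$, the value $\mathrm{css}_k$ does not increase.

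If $\mathcal A_{n-1}$ cuts a heavy edge, its error is arbitrarily large. Otherwise $\mathcal A_{n-1},\ldots,\mathcal A_1$ come from an ordering of the original graph and have the same errors, so part (b) applies. □

Part (b) needs no monotonicity. Taking $\alpha_k=n-k+1$ shows that the volume sampling factor $r+1$ cannot be met at all ranks by one ordering. On the example, every ordering exceeds it by a factor $\Omega(\log n)$ at some rank.

Connectivity is what causes the loss in this example. A hierarchy that keeps $z$ with $y$ and splits off $x_2,x_3,\ldots$ in turn has cost $(1+o(1))M^k$ for all $2\le k\le n-1$. Its cluster $\{y,z\}$ is disconnected, so no selection of columns produces it.

## An Ordering Algorithm

The algorithm takes as input an integer *level* $h(e)$ for every edge. We call the levels *$N$-sparse* if

$$\sum_{e:\,h(e)\le i}w_e\le N2^i\quad\text{for every integer } i.\tag{2}$$

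Each of our upper bounds comes from a different choice of levels.

Let $T$ be a spanning tree of maximum total level. Let $h(u,v)$ be the smallest level on the path from $u$ to $v$ in $T$, with $h(u,u)=\infty$. Then $h(u,v)\ge\min\{h(u,c),h(c,v)\}$ for all nodes $u,v,c$. By the maximality of $T$, every edge $e=uv$ of $G$ has $h(e)\le h(u,v)$.

In this section a *cluster* is the node set $A$ of a subtree of $T$. Let $h(A)$ be the largest level of a tree edge leaving $A$. For the full node set, $h(A)=-\infty$. A node $c\in A$ is a *root* of $A$ if

$$h(f)\le h(c,u)\quad\text{for every tree edge } f \text{ that leaves } A \text{ at a node } u\in A.$$

Conditions of this type are familiar from watershed cuts (Cousty et al. 2009).

Let $H(A)$ be the set of roots of $A$. If $c$ is a root, then

$$H(A)=\{v\in A:\ h(c,v)\ge h(A)\}.\tag{3}$$

Indeed, each such $v$ is a root because $h(v,u)\ge\min\{h(v,c),h(c,u)\}$. Conversely, suppose a tree edge of level $h(A)$ leaves $A$ at $u$. Every root $v$ has $h(v,u)\ge h(A)$, and so does $c$. Hence $h(c,v)\ge h(A)$.

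Define

$$D_i(A)=\sum_{u\in A}\ \sum_{e\ni u,\ h(e)\le i}w_e,\qquad \psi(A)=\frac{D_{h(A)}(A)}{V(H(A))}.$$

Here $\psi=\infty$ for a cluster with no root, and $\psi=0$ for the full node set. If an edge of $G$ leaves $A$, then its tree path also leaves $A$, so its level is at most $h(A)$. Therefore

$$\phi(A)\le\psi(A).\tag{4}$$

---

**Algorithm 1: A column ordering from edge levels**

**Input:** $G$: a connected graph. $h$: edge levels.

**Output:** An ordering of $n-1$ columns of $\tilde E$.

1. Compute a spanning tree $T$ of maximum total level.
2. Repeat $n-1$ times: delete the remaining tree edge that minimizes $\max\{\psi(A'),\psi(A'')\}$, where $A',A''$ are the two components created by the deletion. The function $\psi$ always refers to the original $T$.
3. Return the deleted edges in reverse order.

---

After $k-1$ deletions the components form $\mathcal A_k$. Let $t_k$ be the largest value of $\psi$ on any cluster of $\mathcal A_1,\ldots,\mathcal A_k$. The next lemma says that if $t_k$ is large, then most of the volume is joined by high-level paths to fewer than $k$ nodes.

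**Lemma 1.** Suppose the levels are $N$-sparse, and let $2\le k\le n$. Then $0<t_k<\infty$, and there is a nonempty set $Z$ of at most $k-1$ nodes such that, for all $\theta>0$,

$$V\big(\{v:\ 2^{h(v,c)}\le\theta\ \text{ for all } c\in Z\}\big)\le\frac{8N\theta}{t_k}.\tag{5}$$

**Proof:** We first study a single cluster $A$ that has a root.

*Choosing a center.* For $c\in A$, write

$$Q_i=\{v\in A:h(c,v)\ge i\},\qquad S_i=Q_i\setminus Q_{i+1}.$$

We claim that some root $c$ has the following property:

$$\text{for all } i\ge h(A),\ \text{ each component of } T[S_i] \text{ has volume at most } V(Q_i)/2.\tag{6}$$

Start with the subtree $H(A)$ and with $i=h(A)$. If $A$ is the full node set, start at the smallest level instead. Contract the edges of the current subtree that have level above $i$, and take a volume-weighted centroid of the contracted tree. The centroid represents a subtree. Continue inside that subtree with $i+1$. The process ends at a single node $c$, and by (3) the successive subtrees are the sets $Q_i$. So (6) holds. Call $c$ the *center* of $A$.

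*Candidate deletions.* Fix an integer $i$. Let $f_1,\ldots,f_q$ be the tree edges joining $Q_{i+1}$ to $S_i$. They all have level $i$. Let $Y_l$ be the part of $A$ that $f_l$ separates from $c$. The sets $Y_l$ are disjoint, and the sets $Y_l\cap S_i$ are the components of $T[S_i]$.

A tree edge that leaves $A$ at a node $u\in Y_l$ has level at most $h(c,u)\le i$. Hence $h(Y_l)=i$. The endpoint of $f_l$ in $Y_l$ lies on the path from $c$ to every such $u$, so it is a root of $Y_l$. By (3),

$$\psi(Y_l)=\frac{D_i(Y_l)}{V(Y_l\cap S_i)}.\tag{7}$$

The other endpoint of $f_l$ lies in $Q_{i+1}$, so $c$ is a root of $A\setminus Y_l$. There are two cases.

- Suppose $i<h(A)$. Then $H(A)\subseteq Q_{i+1}$, and the tree edges of level $h(A)$ that leave $A$ do so at nodes of $H(A)$. Removing $Y_l$ changes neither $h(A)$ nor $H(A)$, so
$$\psi(A\setminus Y_l)\le\psi(A).\tag{8}$$
- Suppose $i\ge h(A)$. Then $h(A\setminus Y_l)=i$ and $H(A\setminus Y_l)=Q_i\setminus Y_l$. By (6),
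$$\psi(A\setminus Y_l)\le\frac{2D_i(A)}{V(Q_i)}.\tag{9}$$

In particular, a cluster with a root and at least two nodes can be split into two clusters with roots. By induction $t_k<\infty$. Also $t_k>0$, by (4) and the connectivity of $G$.

*Bounding the volume.* Set $\tau=t_k$, and let $j\le k$ be the first index with $t_j=\tau$. Every cluster of $\mathcal A_{j-1}$ has $\psi<\tau$. By the greedy rule, every possible deletion from $\mathcal A_{j-1}$ creates a cluster with $\psi\ge\tau$.

We claim that for each $A\in\mathcal A_{j-1}$ and each $i$,

$$V(S_i)\le 2D_i(A)/\tau.\tag{10}$$

Suppose $\psi(A\setminus Y_l)\ge\tau$ for some $l$. Then (8) cannot hold, so (9) holds, and $V(S_i)\le V(Q_i)\le2D_i(A)/\tau$. Otherwise $\psi(Y_l)\ge\tau$ for all $l$, and (7) gives $V(S_i)\le\sum_lD_i(Y_l)/\tau\le D_i(A)/\tau$. This proves (10).

Let $Z$ be the set of centers of the clusters of $\mathcal A_{j-1}$. By (2), $\sum_AD_i(A)\le2N2^i$. So the sets $S_i$ of all the clusters have total volume at most $4N2^i/\tau$. Every node counted in (5) lies in a set $S_i$ of its own cluster with $2^i\le\theta$. Summing over these $i$ proves (5). □

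To compare with the optimum we use the $k$-way expansion constants (Lee, Oveis Gharan, and Trevisan 2014):

$$\rho_k=\min_{B_1,\ldots,B_k}\ \max_l\phi(B_l),$$

where the minimum is over disjoint nonempty node sets. They satisfy $0=\rho_1<\rho_2\le\cdots\le\rho_n$.

**Lemma 2.** Suppose the levels are $N$-sparse, and let $2\le k\le n$. Then:

(a). Let $B_1,\ldots,B_k$ be disjoint and nonempty. If $2^{h(e)}\le b\,V(B_l)$ whenever $e$ leaves $B_l$, then $t_k\le8Nb$.

(b). If $t_j\le\beta\rho_j$ for all $2\le j\le k$, then $\mathrm{err}_k\le2\beta\,\mathrm{cut}_k$.

**Proof:** (a). Some $B_l$ avoids the set $Z$ of Lemma 1. Every tree path from $B_l$ to $Z$ contains an edge leaving $B_l$. Applying (5) with $\theta=bV(B_l)$ gives $V(B_l)\le8NbV(B_l)/t_k$.

(b). Each deletion creates two clusters, so (4) gives $\mathrm{err}_k\le\sum_{j=2}^kt_j$. In any partition into $k$ clusters, the $j$th smallest value of $\phi$ is at least $\rho_j$. Hence $\mathrm{cut}_k\ge\frac12\sum_{j=2}^k\rho_j$. □

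## The Upper Bound

We need sparse levels that satisfy Lemma 2(a) for all $k$ at once. Using $k$ unrelated sets for each $k$ would cost too much. We show that two new sets for each $k$ suffice. A family of sets is *laminar* if any two of its members are nested or disjoint.

**Lemma 3.** There is a laminar family that contains, for each $2\le k\le n$, at least $k$ disjoint nonempty sets with $\phi\le8\rho_k$.

**Proof:** For each value $s$ taken by $\lceil\log_2\rho_k\rceil$, choose an optimal family for the largest such $k$. Give its members the label $s$. Sets with label $s$ are disjoint and have $\phi\le2^s$. A set that occurs with several labels is treated as several members. We remove the members one at a time, and record for each member $B$ a nonempty subset $B^*$.

Let $\mathcal B$ be the collection of remaining members. Divide their union into *atoms*, where two nodes share an atom if they lie in the same members of $\mathcal B$. For an atom $X$, let $s(X)$ be the largest label of a member containing $X$.

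Every edge that leaves an atom also leaves some member of $\mathcal B$, and it leaves at most two atoms. The members that contain a given atom have distinct labels. Therefore

$$\sum_XC(X)\le2\sum_{B\in\mathcal B}C(B)\le2\sum_{B\in\mathcal B}2^{s(B)}V(B)\le4\sum_X2^{s(X)}V(X).$$

So some atom $X$ has $\phi(X)\le4\cdot2^{s(X)}$. Let $B$ be the member with label $s(X)$ that contains $X$. Record $B^*=X$ and remove $B$.

An atom of $\mathcal B$ is contained in, or disjoint from, each atom of a subcollection of $\mathcal B$. So the recorded sets form a laminar family. Those recorded for the label $s=\lceil\log_2\rho_k\rceil$ are disjoint, number at least $k$, and have $\phi\le4\cdot2^s\le8\rho_k$. □

**Proof of Theorem 1(a):** We construct families $\mathcal K_k$ of $k$ disjoint sets. Let $\mathcal K_1$ consist of the full node set. For $k=2,\ldots,n-1$, take $k$ disjoint sets with $\phi\le8\rho_k$ from Lemma 3.

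- If one of them is disjoint from all members of $\mathcal K_{k-1}$, add it.
- Otherwise two of them meet the same $K\in\mathcal K_{k-1}$. Being disjoint, neither can contain $K$, so by laminarity both lie inside $K$. Replace $K$ by these two sets.

Step $k$ introduces at most two sets, and each has $\phi\le8\rho_k$.

Let $w_{\rm tot}$ be the total edge weight. For an edge $e$, let $\kappa(e)$ be the minimum of $w_{\rm tot}/(2\sigma)$ and of all values $\alpha_jC(B)$, where $B$ is introduced at step $j$ and $e$ leaves $B$. We claim that for all $\theta>0$,

$$\sum_{e:\,\kappa(e)\le\theta}w_e\le2\sigma\theta .$$

This is immediate if $\theta\ge w_{\rm tot}/(2\sigma)$. Otherwise each counted edge leaves a set $B$, introduced at some step $j$, with $C(B)\le\theta/\alpha_j$. The total is then at most $\sum_j2\theta/\alpha_j=2\sigma\theta$.

It follows that the levels $h(e)=\lfloor\log_2\kappa(e)\rfloor$ are $4\sigma$-sparse. Run Algorithm 1 with these levels.

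Each $B\in\mathcal K_k$ with $k\ge2$ was introduced at some step $j\le k$. Every edge $e$ leaving it has

$$2^{h(e)}\le\alpha_jC(B)\le8\alpha_j\rho_jV(B)\le8\alpha_k\rho_kV(B).$$

Lemma 2(a) gives $t_k\le256\,\sigma\alpha_k\rho_k$. Since $\alpha$ is nondecreasing, Lemma 2(b) applies with $\beta=256\,\sigma\alpha_k$. □

This proof uses optimal families for $\rho_k$, so it is not a polynomial-time algorithm. Such an algorithm, applied with $\alpha_k=k^2$, would approximate two-way RatioCut within a constant. That is the uniform sparsest cut problem, for which NP-hardness of every constant factor was recently announced (OpenAI 2026).

## Orderings in Polynomial Time

In this section the weights are rational. Taking $\alpha_k=1$ in Theorem 1(b) shows that no uniform factor below $(n-2)/2$ is attainable, whatever the running time. Polynomial time suffices to match this up to a constant.

**Theorem 2.** An ordering with $\mathrm{err}_k\le32(n-1)\,\mathrm{cut}_k$ for all $k$ can be computed in deterministic polynomial time.

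**Proof:** Let $\kappa(e)$ be the minimum weight of a cut separating the endpoints of $e$. By Gomory and Hu (1961), there are $n-1$ cuts that include a minimum cut for every pair of nodes. So the edges with $\kappa(e)\le\theta$ have total weight at most $(n-1)\theta$. (A bound of this kind underlies the sparsifiers of Benczúr and Karger 1996.) The levels $h(e)=\lfloor\log_2\kappa(e)\rfloor$ are therefore $2(n-1)$-sparse.

Let $B_1,\ldots,B_k$ attain $\rho_k$. An edge leaving $B_l$ has $2^{h(e)}\le C(B_l)\le\rho_kV(B_l)$. Lemma 2(a) gives $t_k\le16(n-1)\rho_k$, and Lemma 2(b) completes the proof. The sets $B_l$ appear only in the analysis. □

A third choice of levels compares the ordering with the SVD. Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $\tilde E\tilde E^T$. The best approximation of rank $n-k$ leaves a residual with squared singular values $\lambda_1,\ldots,\lambda_k$.

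The residual of the first $n-k$ columns of an ordering lies in their $k$-dimensional orthogonal complement. Let $\mu_{k,1}\le\cdots\le\mu_{k,k}$ be its squared singular values on that space.

**Theorem 3.** An ordering with

$$\lambda_j\le\mu_{k,j}\le O(n\log n)\,\lambda_j\qquad\text{for all }1\le j\le k\le n$$

can be computed in deterministic polynomial time. Hence every prefix is within $O(\sqrt{n\log n})$ of the truncated SVD of the same rank, in every unitarily invariant norm.

**Proof:** Set $\mathcal E(g)=\sum_{e=uv}w_e(g_u-g_v)^2$, and let $R$ denote effective resistance. We use two standard facts.

- $R$ is a metric, it satisfies $(g_u-g_v)^2\le R(u,v)\,\mathcal E(g)$, and $\sum_{e=uv}w_eR(u,v)=n-1$ (Foster 1949).
- Given edge lengths $\ell_e$ and $\Delta>0$, region growing finds in polynomial time an edge set of weight $O(\log n)\sum_ew_e\ell_e/\Delta$ that separates all pairs at distance above $\Delta$ (Garg, Vazirani, and Yannakakis 1996).

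*The levels.* We decompose $G$ by resistance diameter, an approach studied by Alev et al. (2018). For each integer $i$, apply region growing with $\ell=R$ and $\Delta=2^{-i-1}$. This gives a set $F_i$ of weight $O(n\log n)2^i$. Take $F_i$ empty when $\Delta$ is at least the largest resistance. Stop once $\Delta$ is below the smallest resistance, since $F_i$ then contains every edge. Only polynomially many $i$ need computing.

Set $h(e)=\min\{i:e\in F_i\}$. These levels are $N$-sparse with $N=O(n\log n)$. If $h(u,v)=i$, the tree path from $u$ to $v$ avoids $F_{i-1}$. Hence

$$R(u,v)\le2^{-h(u,v)}.\tag{11}$$

*A bound on $t_k$.* Run Algorithm 1, fix $k\ge2$, and take $Z$ from Lemma 1. Since $|Z|<k$, there is a nonzero $g$ that vanishes on $Z$ and has $\mathcal E(g)\le\lambda_k\sum_vp_vg_v^2$.

We apply the truncation argument of Maz'ya (2011). For each integer $a$, set

$$U_a=\{v:|g_v|\ge2^a\},\qquad g^{(a)}=\min\{\max\{|g|-2^{a-1},0\},\,2^{a-1}\}.$$

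Across an edge $uv$, the differences of the functions $g^{(a)}$ have a common sign and sum to $|g_u|-|g_v|$. So $\sum_a\mathcal E(g^{(a)})\le\mathcal E(g)$.

For $v\in U_a$ and $c\in Z$, inequality (11) gives $4^{a-1}\le2^{-h(v,c)}\mathcal E(g^{(a)})$. Then (5) gives $V(U_a)\le8N\,4^{1-a}\mathcal E(g^{(a)})/t_k$. Therefore

$$\sum_vp_vg_v^2\le\sum_a4^{a+1}V(U_a)\le\frac{128N}{t_k}\,\mathcal E(g),$$

and so $t_k\le128N\lambda_k$.

*The singular values.* The number $\mu_{k,j}$ is the $j$th min-max value of $\mathcal E(g)/\sum_vp_vg_v^2$ over the functions that are constant on each cluster of $\mathcal A_k$. Thus $\mu_{k,j}\ge\lambda_j$, and $\mu_{k,1}=\lambda_1=0$.

The partitions are nested, so the functions constant on each cluster of $\mathcal A_j$ form a $j$-dimensional subspace of this space. Such a function, with value $g_A$ on $A$, satisfies

$$\mathcal E(g)\le2\sum_{A\in\mathcal A_j}g_A^2\,C(A)\le2t_j\sum_vp_vg_v^2 .$$

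Hence $\mu_{k,j}\le2t_j\le256N\lambda_j$ for $j\ge2$. □

## Conclusions

The equivalence of Wan et al. (2024) turns column orderings into hierarchical clusterings with connected clusters. We determined, up to an absolute constant, which nondecreasing approximation factors such a hierarchy can attain: the answer depends only on $\sum_k1/\alpha_k$. The optimal uniform factor is $\Theta(n)$, and it is attainable in polynomial time.

Several questions remain. Our lower bound uses weights of widely varying size, so better factors may hold for unweighted graphs. We do not know whether Theorem 1(a) holds without monotonicity, or whether the logarithm in Theorem 3 is necessary.
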